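# The Key Cost of Distorting an Adversary's View Under an Unknown Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** One shared key bit can make an eavesdropper's estimate of a control system's state no better than a blind guess: the sender transmits either the trajectory or its mirror image. This requires knowing the exact center of the noise distribution. We ask how much key is needed when the eavesdropper knows the noise law and the sender does not. We consider a known stable linear system driven by i.i.d. noise from an exponential family with a compact convex parameter set. Decoding must be lossless and without delay, and the average distortion must be within a factor $1-\epsilon$ of its maximum at every horizon up to $T$. The shortest key has $(\kappa/2+o(1))\log_2T$ bits, as $T\to\infty$ and then $\epsilon\to0$. The coefficient $\kappa$ measures the Fisher information that must be withheld to hide the mean of one noise sample. It vanishes exactly when the noise mean is known, and it need not be an integer. For Gaussian noise in $\mathbb R^n$ with unknown mean, $\kappa=n$ whether or not the covariance is known, and a secret mirror followed by a secret shift attains it.

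## I. Introduction

Distortion-based security protects a cyber-physical system by keeping an eavesdropper's estimate far from the true state. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada [1] showed how cheap this can be. If the trajectory is distributed symmetrically about a point, mirroring it or not, according to one secret bit, yields the largest possible average distortion at every horizon.

The mirror has to be placed exactly. Consider a hovering drone pushed by gusts $w_t\sim\mathcal N(\mu,1)$, where $\mu$ is the average wind. Its designer assumes $\mu=0$ and sends $Z_t=\sigma w_t$, with a secret sign $\sigma$, to a receiver Bob. The eavesdropper, Eve, has measured the wind. Her log-likelihood ratio for $\sigma$ is $2\mu\sum_tZ_t$, so after order $1/\mu^2$ steps she knows the key, and with it the entire flight.

The drone could estimate the wind as it flies. But after $t$ steps its estimate is still off by about $1/\sqrt t$, which suggests that Eve learns a constant amount about the key each time $t$ doubles. Can a better scheme avoid this? If not, what does ignorance of the noise law cost in key bits?

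We answer both questions for stable linear systems with i.i.d. exponential-family noise. The guarantee is near-maximal average distortion at every horizon up to $T$, with lossless zero-delay decoding. Our contributions are:

- For Gaussian noise with unknown mean and covariance, we give a scheme of one mirror and one shift that uses $\frac n2\log_2T+O_\epsilon(1)$ bits.
- For general families, we prove that the optimal key length is $\frac\kappa2\log_2T$ to first order as the tolerance tends to zero, and we give a single-letter formula for $\kappa$. The lower bound covers all zero-delay encoders, including randomized ones with unlimited memory and packet size.
- We show that a bounded key suffices for every tolerance if and only if the noise mean is known. When the noise is an affine function of its sufficient statistic, even a small fixed fraction of the maximal distortion costs order $\log T$ bits.

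**Related Work.** Distortion as a secrecy measure goes back to Yamamoto [3]. Schieler and Cuff [4] showed that very short keys suffice for block codes. Kaspi and Merhav [5] treat zero-delay encryption with a stream of fresh key. The schemes of [1] and its journal version [2] are designed for a known model.

The closest work on unknown statistics is Ryabko's [6]. He combines universal codes with entropically secure ciphers to encrypt a complete finite-alphabet message with a key of logarithmic length. We know of no earlier lower bound for the present problem. Its answer differs from the redundancy $\frac d2\log_2T$ of a $d$-parameter family [8], and the logarithm disappears altogether if a bounded delay is allowed (Section IV-B).

The proofs use several known ideas. Accounting for the key through its equivocation is due to Shannon [7]. Decoy trajectories are used for location privacy in [9]. We analyze ours with the importance-sampling estimate of Chatterjee and Diaconis [10] and an expansion familiar from plug-in codes [11]. The lower bound adapts the integration by parts behind the van Trees inequality [12]. The quantity $\kappa$ is a constrained minimum of the missing information of [13].

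## II. System Model

**Notation.** A prime denotes transpose, and $Z_1^t=(Z_1,\dots,Z_t)$. We write $R_Y$ and $R_{Y|G}$ for covariance and conditional covariance, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. Constants $c,C>0$ may change between lines and depend only on the system and the noise family.

**System Dynamics.** The state in $\mathbb R^n$ obeys
$$X_t=AX_{t-1}+w_t,\qquad X_0=0 .$$
The closed-loop matrix $A$ is known and has spectral radius less than one.

**Noise Model.** The $w_t$ are i.i.d. with law
$$P_\theta(dw)=e^{\theta'\tau(w)-\psi(\theta)}\nu(dw),\qquad\theta\in\Theta\subset\mathbb R^d,$$
where $\Theta$ is compact and convex with nonempty interior. Let $\mu_\theta$ and $R_\theta$ be the mean and covariance of $w$. Let $J_\theta=\nabla^2\psi(\theta)=R_{\tau(w)}$ be the Fisher information. On a neighborhood of $\Theta$, we assume that $\psi$ is finite, $\mathbb E_\theta\|w\|^4$ is bounded, and $J_\theta,R_\theta\succ0$. We put $S_t=\sum_{s\le t}\tau(w_s)$.

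**Encoding and Adversary Models.** The sender and Bob share a key $K$, uniform on $N=2^k$ values. The packet $Z_t$ is a function of $X_1^t$, $K$ and local randomness. The key, the local randomness and the noise are independent. Bob must recover $X_t$ almost surely from $(Z_1^t,K)$. The scheme may depend on everything except $\theta$. Eve sees all packets and knows both the scheme and $\theta$.

**Distortion Metrics.** Following [1], the average distortion at horizon $t$ and its largest possible value are
$$D_E(t)=\frac1t\sum_{s\le t}\mathbb E_\theta\operatorname{tr}R_{X_s|Z_1^t},\qquad D_E^{\max}(t)=\frac1t\sum_{s\le t}\operatorname{tr}R_{X_s}.$$
We measure what an observation $G$ reveals about $Y$ by
$$\ell_\theta(Y|G)=\mathbb E_\theta\big\|\mathbb E_\theta[Y|G]-\mathbb E_\theta Y\big\|^2=\operatorname{tr}R_Y-\mathbb E_\theta\operatorname{tr}R_{Y|G}.$$
Let $e_\theta(Y|G)$ be the first of these expressions without the square. When $\|Y\|_4\le C$, Hölder's inequality gives
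$$e_\theta^2\le\ell_\theta\le Ce_\theta^{2/3}.\tag{1}$$

**Design Goals.** A scheme is *$\epsilon$-secure up to $T$* if
$$D_E(t)\ge(1-\epsilon)D_E^{\max}(t)\qquad\text{for all }t\le T\text{ and }\theta\in\Theta .$$
Thus the mission may end at any time. Let $k^*(T,\epsilon)$ be the least key length of such a scheme. For a known symmetric noise law, mirroring meets this requirement with $\epsilon=0$ and $k=1$.

Stability gives $c\le\operatorname{tr}R_{X_t}\le C$ and $\sum_r\|A^r\|\le C$. Since $X_t=\sum_{s\le t}A^{t-s}w_s$, a scheme is $\epsilon$-secure if
$$\ell_\theta(w_t|Z_1^T)\le c\epsilon\qquad\text{for all }t\le T,\ \theta\in\Theta.\tag{2}$$
All our schemes satisfy (2). Conversely, $w_s=X_s-AX_{s-1}$ and $\ell_\theta$ is monotone in the observation, so every $\epsilon$-secure scheme satisfies
$$\sum_{s\le t}\ell_\theta(w_s|Z_1^s)\le C\epsilon t\qquad\text{for all }t\le T,\ \theta\in\Theta.\tag{3}$$

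## III. Mirroring About an Unknown Center

Let $w_t\sim\mathcal N(\mu,R)$, where $(\mu,R)$ lies in a known compact set with $R\succ0$. We combine the two operations of [1], using the shift to conceal where the mirror sends the mean.

**Shifting+Mirroring.** The key consists of a sign $\sigma$ and a point $a$ of the grid $h\{0,\dots,M-1\}^n$, where $M$ is a power of two. The sender transmits
$$Z_t=\sigma w_t+a .$$
Bob recovers $w_t=\sigma(Z_t-a)$, and hence $X_t$.

**Theorem III.1.** *For $0<\epsilon<1$ and $T\ge C/\epsilon$, suitable $h$ and $M$ make this scheme $\epsilon$-secure up to $T$ with*
$$k\le\tfrac n2\log_2T+2n\log_2(1/\epsilon)+C .$$

*Proof.* The vectors $\xi_t=\sigma(w_t-\mu)$ are i.i.d. $\mathcal N(0,R)$ and independent of the key. Let a bar denote the average over $t\le T$. Eve's view is equivalent to $\bar Z=\bar\xi+a+\sigma\mu$ together with the residuals $\xi_t-\bar\xi$. The residuals are independent of $(\sigma,a,\bar\xi)$. Therefore
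$$\mathbb E[w_t-\mu|Z_1^T]=\mathbb E[\sigma|\bar Z]\,(\xi_t-\bar\xi)+\mathbb E[\sigma\bar\xi|\bar Z].$$
The two terms are orthogonal, so $\ell(w_t|Z_1^T)\le(\beta+1/T)\operatorname{tr}R$. Here $\beta=\mathbb E|\mathbb E[\sigma|\bar Z]|$ is the total variation distance between the laws of $\bar\xi+a+\mu$ and $\bar\xi+a-\mu$.

Write $2\mu=hj+r$ with $j\in\mathbb Z^n$ and every coordinate of $r$ at most $h$ in absolute value. For $h\le1$, translating $a$ by $hj$ changes its law by at most $C/(hM)$. Translating $\bar\xi$ by $r$ changes its law by at most $Ch\sqrt T$. Taking $h=c\epsilon/\sqrt T$ and $M$ of order $\sqrt T/\epsilon^2$ gives (2), with $k=1+n\log_2M$. ∎

**Complexity:** $O(n^2)$ operations per step for encoding and for decoding.

Example 1 below shows that the coefficient $n/2$ is optimal as $\epsilon\to0$.

## IV. Optimizing the Key Length $k^*$

### A. Building Step: One Noise Sample

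A public message $U$ about one sample $w$, produced by an arbitrary channel, does not help Eve estimate $w$ if $\mathbb E_\theta[w|U]=\mu_\theta$. It may still carry part of the information that $w$ holds about $\theta$. The part that it withholds is
$$m_\theta(w|U)=\operatorname{tr}\big(J_\theta^{-1}\,\mathbb E_\theta R_{\tau(w)|U}\big)\in[0,d].$$
Define
$$\kappa(\theta)=\inf\big\{m_\theta(w|U):\ \mathbb E_\theta[w|U]=\mu_\theta\big\},\qquad\kappa=\max_{\theta\in\Theta}\kappa(\theta).\tag{4}$$

**Lemma IV.1** (Proof in Appendix V-A).

*(a) For a fixed channel, $\ell_\theta(w|U)$ and $m_\theta(w|U)$ are continuous in $\theta$, uniformly over $\Theta$ and over all channels.*

*(b) Every channel satisfies $m_\theta(w|U)\ge\kappa(\theta)-C\sqrt{\ell_\theta(w|U)}$. Moreover, $\kappa(\theta)$ is continuous.*

*(c) With $F_\theta=\partial\mu_\theta/\partial\theta$, we have $\kappa(\theta)\ge\operatorname{tr}(J_\theta^{-1}F_\theta'R_\theta^{-1}F_\theta)$.*

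### B. Time Series

**Theorem IV.2** (Proof in Appendices V-B to V-D). *In the model of Section II,*
$$\limsup_{T\to\infty}\frac{k^*(T,\epsilon)}{\log_2T}\le\frac\kappa2\quad\text{for every }\epsilon>0,\qquad\lim_{\epsilon\to0}\,\liminf_{T\to\infty}\frac{k^*(T,\epsilon)}{\log_2T}=\frac\kappa2 .$$

For the upper bound, the sender publishes a near-optimal $U_t$ and hides $w_t$ in a list of decoys. Each decoy estimates $\theta$ from its own past. The estimation error lets Eve discard keys, but only through the information that $U_t$ withholds. For the lower bound, we show that in every scheme the $t$-th packet leaks at least about $1/(2t)$ nats of key per unit of withheld information.

**Corollary IV.3.** *If $\mu_\theta$ is constant on $\Theta$, then $\kappa=0$ and $k^*(T,\epsilon)\le\log_2(1/\epsilon)+C$ for all $T$ and $0<\epsilon<1$. Otherwise $\kappa>0$, and $k^*(T,\epsilon)$ is of order $\log T$ for every sufficiently small $\epsilon$.*

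*Proof.* The conditional law of $w$ given $\tau(w)$ does not depend on $\theta$. If $\mu_\theta\equiv\mu$, completeness of exponential families gives $\mathbb E[w|\tau(w)]=\mu$, so $\kappa=0$. Send a list with $w_t$ in position $K$ and independent draws from this conditional law in the other positions. The list is independent of $K$, so Eve's estimate of $w_t$ is its average. Thus $\ell_\theta(w_t|Z_1^T)=\operatorname{tr}R_\theta/N$, and (2) applies.

If $\mu_\theta$ is not constant, then $F_\theta\ne0$ somewhere. Apply Lemma IV.1(c) and Theorem IV.2. ∎

For many families, no restriction on $\epsilon$ is needed.

**Theorem IV.4** (Proof in Appendix V-E). *If $w$ is an affine function of $\tau(w)$, then $k^*(T,\epsilon)$ is of order $\log T$ for every fixed $\epsilon\in(0,1)$.*

**Example 1.** Let the noise be Gaussian with unknown mean, and with covariance either known or entirely unknown. Then $w=B\tau(w)$ for some matrix $B$. Hence $F_\theta=BJ_\theta$ and $R_\theta=BJ_\theta B'$, and Lemma IV.1(c) gives $\kappa(\theta)\ge n$.

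Put $y=w-\mu_\theta$. The message $U=yy'$ has $\mathbb E[y|U]=0$ and reveals the quadratic statistics, which are uncorrelated with $y$. So $m_\theta(w|U)=n$, and $\kappa=n$. Theorem III.1 therefore has the optimal coefficient. The $n(n+1)/2$ unknown covariance parameters cost nothing to first order.

**Example 2.** Let $w\in\{-1,0,1\}$ have unknown probabilities $p_{-1},p_0,p_1>0$, so that $d=2$. Suppose $\mu=p_1-p_{-1}\ge0$. If $q$ is the posterior given $U$, then
$$m_\theta(w|U)=\mathbb E\sum_x\frac{q_x(1-q_x)}{p_x},$$
the expectation of a concave function of $q$. The posteriors with mean $\mu$ form a segment, so it is optimal to use only its endpoints. These are supported in $\{-1,1\}$ and $\{0,1\}$, and have weights $2p_{-1}/(1-\mu)$ and $p_0/(1-\mu)$. Substituting gives
$$\kappa(\theta)=1+\frac{\mu(1+\mu)}{2p_1}.$$
At $(\frac14,\frac14,\frac12)$ this equals $21/16$.

**Remark.** The logarithm is a price of zero delay. Suppose the sender may buffer blocks of $b$ samples. It can place each block in position $K$ of a list whose other entries are independent random permutations of that block. The list is independent of $K$, and $\ell_\theta(w_t|Z_1^T)\le(1/b+1/N)\operatorname{tr}R_\theta$. A delay $O(1/\epsilon)$ and a key of $\log_2(1/\epsilon)+C$ bits then suffice for any number of blocks.

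**Remark.** The lower bound uses security at all horizons up to $T$, not only at $T$. We do not determine the exact coefficient for fixed $\epsilon$, or the key length for the worst-case metric $D_W$ of [1]. The general scheme also has long packets, with $2^k$ entries, unlike the scheme of Section III.

## V. Appendices

### A. Proof of Lemma IV.1

We use the following fact.

**(S)** *If two laws of $(Y,U)$ are at total variation distance $\beta$, and $\|Y\|_4\le C$ under both, then their values of $\mathbb E\operatorname{tr}R_{Y|U}$ differ by $O(\beta^{1/3})$.*

Indeed, replacing $Y$ by $Y1\{\|Y\|\le r\}$ changes each value by $O(1/r)$. After this truncation, optimal estimators have squared error at most $4r^2$, so the two values differ by at most $4r^2\beta$. Take $r=\beta^{-1/3}$.

(a) Apply (S) to $w$ and to $J_\theta^{-1/2}\tau(w)$. The laws $P_\theta$ are uniformly continuous in total variation, and $R_\theta$ and $J_\theta^{-1}$ are continuous.

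(b) Put $y=w-\mu_\theta$ and $b(U)=\mathbb E[y|U]$. Let $y_r=y1\{\|y\|\le r\}$, with $r$ so large that $\mathbb E y_ry_r'\succeq R_\theta/2$ throughout $\Theta$. The function
$$\beta(w)=(\mathbb E y_ry_r')^{-1}(y_r-\mathbb Ey_r)$$
has mean zero, is bounded by a constant $C_0$, and satisfies $\mathbb E[y\beta']=I$. Add to the joint law of $(U,w)$ the nonnegative measure
$$\big(C_0\|b(u)\|-b(u)'\beta(w)\big)\,P_U(du)\,P_\theta(dw),$$
and normalize. The marginal of $w$ is still $P_\theta$, because $\mathbb Eb(U)=0$. The conditional mean of $y$ given $U=u$ is now proportional to $b(u)-\mathbb E[y\beta']b(u)=0$. So the new law is admissible in (4).

Under the new law, estimate $J_\theta^{-1/2}(\tau-\mathbb E\tau)$ by its old conditional mean $g(U)$. This gives
$$\kappa(\theta)\le m_\theta(w|U)+2C_0\,\mathbb E\big[\|b(U)\|(d+\|g(U)\|^2)\big]\le m_\theta(w|U)+C\sqrt{\ell_\theta(w|U)} .$$
Now apply this inequality at $\vartheta$ to a near-optimal channel for $\theta$. By (a), $\kappa(\vartheta)\le\kappa(\theta)+o(1)$ uniformly as $\|\vartheta-\theta\|\to0$. Continuity follows by symmetry.

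(c) For admissible $U$, put $u=\tau(w)-\mathbb E[\tau(w)|U]$. Then $\mathbb E[yu']=\mathbb E[y\tau']=F_\theta$. The joint covariance of $(y,u)$ is positive semidefinite, so $R_u\succeq F_\theta'R_\theta^{-1}F_\theta$. ∎

### B. Proof of the Upper Bound in Theorem IV.2

**Estimators.** Let $\Theta^+$ be a compact convex neighborhood of $\Theta$ on which the assumptions hold. Let $\hat\theta_t$ maximize $\vartheta'S_t-t\psi(\vartheta)$ over $\Theta^+$. For the true $\theta\in\Theta$, put $\bar s_t=S_t/t-\nabla\psi(\theta)$. Then $\|\bar s_t\|_4\le C/\sqrt t$, and
$$\|\hat\theta_t-\theta\|\le C\|\bar s_t\|,\qquad\|\hat\theta_t-\theta-J_\theta^{-1}\bar s_t\|\le C\|\bar s_t\|^2.\tag{5}$$
The first bound follows from strong convexity of $\psi$. For small $\bar s_t$ it places $\hat\theta_t$ in the interior, and the second is Taylor's formula. For other $\bar s_t$, the second follows from the first.

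Fix $\eta\in(0,1)$. By Lemma IV.1(a), there are $\rho>0$, a finite $\rho$-net $\{\vartheta_i\}$ of $\Theta$, and channels $W_i$ with the following property. Whenever $\|\theta-\vartheta_i\|\le3\rho$, the channel $W_i$ satisfies
$$\ell_\theta(w|U)\le\eta,\qquad m_\theta(w|U)\le\kappa+\eta.$$
Call such an index $i$ *good*.

Fix $r_0>0$ with $\sup_\Theta\mathbb E_\theta e^{4r_0\|\tau\|}<\infty$. Let $i^*$ index the net point nearest to $\hat\theta_{t_0}$. By (5) and fourth moments, we can choose $t_0\ge1/\eta$ so that, for every $\theta$, with probability at least $1-\eta$,
$$i^*\text{ is good, and }\|\hat\theta_t-\theta\|\le r_0\text{ for all }t\ge t_0.\tag{6}$$

**The scheme.** Each packet contains a list $(w_t^{(1)},\dots,w_t^{(N)})$ with $w_t^{(K)}=w_t$, so Bob decodes immediately. The other entries are decoys, drawn independently as follows.

- For $t\le t_0$, decoys have law $P_{\vartheta_1}$. At time $t_0$ the sender also announces $i^*$.
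- For $t>t_0$, the sender announces $U_t\sim W_{i^*}(\cdot|w_t)$. Decoy $j$ is drawn from the posterior of $w$ given $U_t$ under the parameter $\hat\theta^{(j)}_{t-1}$. This estimate is computed from $w_1^{(j)},\dots,w^{(j)}_{t-1}$.

Let $G=(i^*,U_{t_0+1}^T)$. Given $G$, the decoy sequences are i.i.d. with some law $Q_G$, independently of the true sequence. Denote the conditional law of the true sequence by $P_G$.

The announcements reveal little. For $t\le t_0$, symmetry of $i^*$ in the first $t_0$ samples gives $\ell_\theta(w_t|G)\le\operatorname{tr}R_\theta/t_0$. For $t>t_0$, the choice of channels and (6) give $\ell_\theta(w_t|G)\le\eta+\eta\operatorname{tr}R_\theta$. Thus
$$\ell_\theta(w_t|G)\le C\eta\qquad\text{for all }t.\tag{7}$$

**The likelihood ratio.** Let $L=(dP_G/dQ_G)(w_1^T)$. Put $\gamma_t=\hat\theta_{t-1}-\theta$ and $u_t=\tau(w_t)-\mathbb E_\theta[\tau(w_t)|U_t]$, where the posterior is that of the channel in use. Then
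$$\ln L=-\ln P_\theta(i^*)+\sum_{t\le t_0}\ln\frac{dP_\theta}{dP_{\vartheta_1}}(w_t)+\sum_{t>t_0}\lambda_t,$$
$$\lambda_t=-\gamma_t'u_t+\ln\mathbb E_\theta\big[e^{\gamma'u_t}\big|U_t\big]\Big|_{\gamma=\gamma_t}.$$
The first two terms are bounded in probability, uniformly in $\theta$ and $T$. On the event (6), $\ln x\le x-1$ and Taylor's formula give
$$\lambda_t\le-\gamma_t'u_t+\tfrac12\gamma_t'M_t\gamma_t+\|\gamma_t\|^3\zeta_t,\tag{8}$$
where $M_t=R_{\tau(w_t)|U_t}$ and $\zeta_t=\mathbb E_\theta[\|u_t\|^3e^{r_0\|u_t\|}|U_t]$. By the choice of $r_0$, $\mathbb E\zeta_t\le C$.

There are finitely many channels, so by a union bound it suffices to bound the sum of the right side of (8) for one fixed good $W_i$. Then $(u_t,M_t,\zeta_t)$ is i.i.d. and independent of the past. Put $M=\mathbb EM_t$ and $B=J_\theta^{-1}MJ_\theta^{-1}$. By (5), uniformly in $\theta$:

- $\sum\gamma_t'u_t$ and $\sum\gamma_t'(M_t-M)\gamma_t$ are martingales with variance $O(\ln T)$.
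- $\sum\|\gamma_t\|^3\zeta_t$ and $\sum|\gamma_t'M\gamma_t-\bar s_{t-1}'B\bar s_{t-1}|$ have mean $O(1)$.
- $\bar s_t'B\bar s_t$ has mean $\operatorname{tr}(J_\theta^{-1}M)/t\le(\kappa+\eta)/t$. For $s\le t$, its covariance with $\bar s_s'B\bar s_s$ is $(s/t)^2\operatorname{Var}(\bar s_s'B\bar s_s)\le C/t^2$. So the sum of these terms has variance $O(\ln T)$.

By the inequalities of Chebyshev and Markov, for all large $T$ and all $\theta$,
$$P_\theta\big(L>T^{(\kappa+2\eta)/2}\big)\le2\eta.\tag{9}$$

**Eve's estimate.** Take $k=\lceil\frac12(\kappa+3\eta)\log_2T\rceil$ and $\alpha=T^{-\eta/2}$. Put $f=w_t-\mathbb E_\theta[w_t|G]$, and let $L_j,f_j$ be the values of $L,f$ on the $j$-th listed sequence.

Let $\mathbb Q$ be the law under which $G$ keeps its distribution and all $N$ sequences are i.i.d. $Q_G$. The transcript has density $N^{-1}\sum_jL_j$ with respect to $\mathbb Q$, and $\mathbb E_\theta[f|Z_1^T]=\sum_jL_jf_j/\sum_jL_j$. Therefore
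$$\mathbb E_\theta\big\|\mathbb E_\theta[f|Z_1^T]\big\|=\mathbb E_{\mathbb Q}\Big\|\frac1N\sum_jL_jf_j\Big\|.$$
Given $G$, these summands are i.i.d. with mean zero. As in [10], split each according to whether $L_j\le\alpha N$, and center both parts. Bound the first average by its variance and the second by the triangle inequality. By (9), for large $T$ the result is at most
$$\sqrt\alpha\,\|f\|_2+2\,\mathbb E_\theta\big[\|f\|1\{L>\alpha N\}\big]\le C\sqrt\eta .$$
With (1) and (7), this gives $\ell_\theta(w_t|Z_1^T)\le C\eta^{1/3}$. So (2) holds for all sufficiently small $\eta$. Letting $\eta\to0$ proves the upper bound. ∎

### C. Two Lemmas for the Lower Bound

Fix a closed ball $\mathcal B$ in the interior of $\Theta$, with center $\theta_*$ and radius $r_*$. Give $\theta$ the prior density $\pi\propto(r_*^2-\|\theta-\theta_*\|^2)^4$ on $\mathcal B$. Measuring information in nats, put
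$$c_t=I(K;Z_t\mid Z_1^{t-1},\theta),\qquad\text{so that}\qquad\sum_{t\le T}c_t\le k\ln2.\tag{10}$$

For the analysis only, we introduce a blurred sufficient statistic
$$V_t=S_t/\sqrt t+\delta\xi .$$
Here $\delta>0$, and $\xi$ is independent of everything else, with a fixed smooth density supported in the unit ball. Put
$$m_t=\int m_\theta(w_t|Z_1^t,V_t)\,\pi(\theta)\,d\theta .$$
The first lemma charges the key for withheld information. The second shows that revealing $V_t$ does not spoil near-perfect security.

**Lemma V.1.** *For fixed $\pi$ and $\delta$, uniformly over all schemes and key lengths,*
$$2t\,c_t\ge\frac{m_t^2}{m_t+C\delta^2}-o(1)\qquad\text{as }t\to\infty.$$

*Proof.* Since $m_t\le d$, we may assume $c_t\le d/t$.

Bob decodes without delay, so $w_1^t$ is a function of $(K,Z_1^t)$. Neither the encoder nor the blurring depends on $\theta$. Hence the likelihood of $(K,Z_1^t,V_t)$ is proportional to $e^{\theta'S_t-t\psi(\theta)}$. In particular, the posterior probabilities of the finitely many keys are smooth functions of $\theta$.

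*Step 1: the key's log-likelihood increment.* Let
$$\phi(\theta)=\ln\frac{P_\theta(K|Z_1^t)}{P_\theta(K|Z_1^{t-1})}.$$
Then $\mathbb E\phi=c_t$ and $\mathbb Ee^{-\phi}\le1$. Differentiating in $\theta$,
$$\nabla\phi=\big(S_t-\mathbb E_\theta[S_t|Z_1^t]\big)-\big(S_{t-1}-\mathbb E_\theta[S_{t-1}|Z_1^{t-1}]\big).\tag{11}$$
In particular $\|\nabla\phi\|_8\le C\sqrt t$.

Let $\chi$ clip its argument to $[-r,r]$, where $r=t^{-1/12}$. Since $\chi(x)^2\le2e^r(x+e^{-x}-1)$ for all real $x$,
$$\mathbb E\chi(\phi)^2\le2e^rc_t,\qquad P(|\phi|\ge r)\le Ct^{-5/6}.\tag{12}$$

*Step 2: a test field.* Put
$$u(\theta)=\tau(w_t)-\mathbb E_\theta[\tau(w_t)|Z_1^t,V_t],\qquad v(\theta)=J_\theta^{-1}u(\theta).$$
By (11), $\nabla\phi-u$ is a function of $(\theta,Z_1^t,V_t)$. Given these variables, $v$ has mean zero. Therefore
$$\mathbb E[v'\nabla\phi]=\mathbb E[v'u]=m_t.\tag{13}$$
The Jacobian of $u$ in $\theta$ is minus the conditional covariance of $\tau(w_t)$ and $S_t$:
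$$Du=-\mathbb E_\theta\big[u\,(S_t-\sqrt t\,V_t)'\,\big|\,Z_1^t,V_t\big].$$
Since $\|S_t-\sqrt tV_t\|\le\delta\sqrt t$, we get $\mathbb E\|Dv\|_F^2\le C(1+\delta^2t)$.

*Step 3: integration by parts.* Given $(K,Z_1^t,V_t)$, the density of $\theta$ is $q(\theta)\propto\pi(\theta)e^{\theta'S_t-t\psi(\theta)}$. Put $\Lambda=\operatorname{div}v+v'\nabla\ln q$. Integration by parts gives
$$\int v'\nabla f\,q=-\int f\Lambda\,q,\qquad\int\Lambda^2q=\int\big(\operatorname{tr}[(Dv)^2]-v'(\nabla^2\ln q)v\big)\,q.\tag{14}$$
The first identity holds for Lipschitz $f$. The second is the weighted Bochner identity; it follows by taking $f=\Lambda$ and integrating the term $(Dv\,v)'\nabla q$ by parts once more. There are no boundary terms, because $q$ vanishes to fourth order on $\partial\mathcal B$.

Now $-\nabla^2\ln q=tJ_\theta-\nabla^2\ln\pi$, and $\|\nabla^2\ln\pi\|$ is $\pi$-integrable. Hence, for a constant $C_\pi$ depending on the prior,
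$$\mathbb E\Lambda^2\le t\,m_t+C\delta^2t+C_\pi.\tag{15}$$

Split (13) according to whether $|\phi|<r$. On that event, use (14) with $f=\chi(\phi)$. On its complement, use Hölder's inequality. By (12) and (15),
$$m_t\le\|\chi(\phi)\|_2\|\Lambda\|_2+\|v\|_8\|\nabla\phi\|_8\,P(|\phi|\ge r)^{3/4}\le\sqrt{2e^rc_t\,(t\,m_t+C\delta^2t+C_\pi)}+Ct^{-1/8}.$$
Rearranging proves the lemma. ∎

**Lemma V.2.** *For fixed $\mathcal B$ and $\delta,\eta>0$, there are $C_1$ and $t_1$ such that, for every scheme, every $t\ge t_1$ and every $\theta\in\mathcal B$,*
$$e_\theta(w_t|Z_1^t,V_t)\le\eta+C_1\int_{\|h\|\le1}e_{\theta+h/\sqrt t}(w_t|Z_1^t)\,dh .$$

*Proof.* Put $y=w_t-\mu_\theta$ and $\Delta=(S_t-t\nabla\psi(\theta))/\sqrt t$. For $z\in\mathbb C^d$, define
$$\Phi(z)=\mathbb E_\theta\big\|\mathbb E_\theta[y\,e^{z'\Delta}|Z_1^t]\big\|.$$
For real $h$,
$$\ln\mathbb E_\theta e^{h'\Delta}=t\big(\psi(\theta+h/\sqrt t)-\psi(\theta)\big)-\sqrt t\,h'\nabla\psi(\theta).$$
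So on each fixed complex ball, $\Phi$ is bounded uniformly in $\theta$, in the scheme, and in large $t$.

*Real arguments.* For real $\|h\|\le1$, the factor $e^{h'\Delta}$ is a bounded constant times the likelihood ratio of $\theta+h/\sqrt t$ to $\theta$. Since $\mu_\theta$ is Lipschitz,
$$\Phi(h)\le C\big(e_{\theta+h/\sqrt t}(w_t|Z_1^t)+t^{-1/2}\big).\tag{16}$$

*Complex arguments.* Fix $r\ge1$, a bound $b$, and $\eta_1>0$. There is $C'$ such that every holomorphic $f$ with $|f|\le b$ on $\{\|z\|<r+1\}$ satisfies
$$\sup_{\|z\|\le r}|f(z)|\le\eta_1+C'\int_{h\in\mathbb R^d,\ \|h\|\le1}|f(h)|\,dh.\tag{17}$$
Otherwise Montel's theorem would give a nonzero holomorphic limit that vanishes on a real ball, which is impossible.

Apply (17) to $f(z)=\mathbb E_\theta[a(Z_1^t)'y\,e^{z'\Delta}]$, where $a$ is any measurable function into the unit ball of $\mathbb C^n$. The supremum of $|f(z)|$ over $a$ is $\Phi(z)$. So (17) also holds for $\Phi$.

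*Conditioning on $V_t$.* Let $g$ be the density of $\delta\xi$. For fixed $\theta$, observing $V_t$ is equivalent to observing $\Delta+\delta\xi$. Hence
$$e_\theta(w_t|Z_1^t,V_t)=\int\mathbb E_\theta\big\|\mathbb E_\theta[y\,g(x-\Delta)|Z_1^t]\big\|\,dx .$$
The region $\|x\|>r_1$ contributes at most $\mathbb E_\theta[\|y\|1\{\|\Delta\|>r_1-\delta\}]$, which is below $\eta/3$ for large $r_1$. By Fourier inversion, the rest is at most
$$Cr_1^d\int|\hat g(\omega)|\,\Phi(-i\omega)\,d\omega .$$
Here $\hat g$ is integrable and $\Phi(-i\omega)\le\|y\|_2$. So the frequencies $\|\omega\|>r$ contribute less than $\eta/3$ for large $r$. For the remaining frequencies, use (17) with small $\eta_1$, then (16), and take $t_1$ large. ∎

### D. Proof of the Lower Bound in Theorem IV.2

Let $H_T=\sum_{t\le T}1/t$, and write $\langle a_t\rangle=H_T^{-1}\sum_{t\le T}a_t/t$. By summation by parts, a common upper or lower bound on all the averages $t^{-1}\sum_{s\le t}a_s$, $t\le T$, also bounds $\langle a_t\rangle$.

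Consider a scheme that is $\epsilon$-secure up to $T$. By (1), (3) and Jensen's inequality,
$$\langle e_\theta(w_t|Z_1^t)\rangle\le C\sqrt\epsilon\qquad\text{for every }\theta\in\Theta.$$
Integrate Lemma V.2 against $\pi$. For large $t$, the points $\theta+h/\sqrt t$ lie in $\Theta$. Since $\pi$ is bounded, the right side is at most $\eta$ plus a constant times $\int_\Theta e_\vartheta(w_t|Z_1^t)\,d\vartheta$. Therefore, as $T\to\infty$,
$$\Big\langle\int e_\theta(w_t|Z_1^t,V_t)\,\pi(\theta)\,d\theta\Big\rangle\le\eta+C_2\sqrt\epsilon+o(1),$$
where $C_2$ depends on $\pi,\delta,\eta$ but not on $\epsilon$.

For each $\theta$, the pair $(Z_1^t,V_t)$ is the output of some channel applied to $w_t$. So Lemma IV.1(b), (1) and Jensen's inequality give
$$\langle m_t\rangle\ge\min_{\mathcal B}\kappa(\theta)-C(\eta+C_2\sqrt\epsilon)^{1/3}-o(1).$$
Finally, use (10), Lemma V.1 and the inequality $m^2/(m+x)\ge m-x$:
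$$\frac{2k\ln2}{H_T}\ge\langle2tc_t\rangle\ge\min_{\mathcal B}\kappa(\theta)-C(\eta+C_2\sqrt\epsilon)^{1/3}-C\delta^2-o(1).$$
Let $T\to\infty$, then $\epsilon\to0$, then $\eta\to0$, and then $\delta\to0$. Since $H_T\sim\ln T$, the limit in Theorem IV.2 is at least $\frac12\min_{\mathcal B}\kappa(\theta)$. The function $\kappa(\theta)$ is continuous and the interior of $\Theta$ is dense in $\Theta$. So $\mathcal B$ can be chosen to make this arbitrarily close to $\kappa/2$. ∎

### E. Proof of Theorem IV.4

The upper bound is contained in Theorem IV.2. For the lower bound, let $\sigma_s^2=\mathbb E_\theta\operatorname{tr}R_{w_s|Z_1^s}$. For $s\le t$, Eve can estimate $X_s$ by $\sum_{r\le s}A^{s-r}\mathbb E_\theta[w_r|Z_1^r]$. Her root mean square error is then at most $\sum_{r\le s}\|A^{s-r}\|\sigma_r$. Young's convolution inequality and $\epsilon$-security give
$$c(1-\epsilon)t\le t\,D_E(t)\le C\sum_{s\le t}\sigma_s^2\qquad(t\le T).$$
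Since $w$ is affine in $\tau(w)$, we have $m_\theta(w_t|Z_1^t)\ge c\sigma_t^2$. Hence $\langle m_\theta(w_t|Z_1^t)\rangle\ge c(1-\epsilon)$ for every $\theta$.

This time take $\delta$ large. Since $\mathbb E_\theta\|\Delta\|\le C$ and $\xi$ has a smooth density, the law of $(w_t,Z_1^t,\Delta+\delta\xi)$ is within total variation $C/\delta$ of the law of $(w_t,Z_1^t,\delta\xi)$. By (S), revealing $V_t$ lowers $m_\theta$ by at most $C\delta^{-1/3}$. So for a suitable $\delta$ depending on $\epsilon$, we still have $\langle m_t\rangle\ge c(1-\epsilon)/2$. By (10), Lemma V.1 and Jensen's inequality,
$$\frac{2k\ln2}{H_T}\ge\frac{\langle m_t\rangle^2}{d+C\delta^2}-o(1).$$
The right side stays bounded away from zero as $T\to\infty$. ∎
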